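# On the Number of Views Needed for Exact Tomographic Reconstruction by Box Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parallel-beam views are needed for box constrained least squares, without regularization, to return the true image from noiseless data. The matrix is the usual ray–pixel intersection matrix of an $N\times N$ grid. The views are independent, with uniformly random detector offsets and angles of bounded mean density. This includes slightly jittered equispaced angles and limited angular ranges. The image has a prescribed set of gray pixels, and each remaining pixel takes its lower or upper bound according to a fair coin.

We prove that exact recovery has a sharp threshold at $\alpha_cN$ views, where $\alpha_c$ is an explicit isoperimetric ratio. For uniformly distributed angles and an evenly spread gray fraction $\rho$, the threshold on a disc is the Donoho–Tanner value of $(1+\rho)/2$ rays per pixel. On a square it is larger by the factor $4/(2+\sqrt\pi)$. The main step is an asymptotic formula for the rank of the column submatrices of the projection matrix.

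*Keywords:* Box constraints, image reconstruction, phase transition, rank deficiency, Cheeger constant.

*2020 MSC:* 65F20, 44A12, 94A08, 60D05

---

## 1. Introduction

Algebraic reconstruction methods replace an image by a vector of pixel values, and its measured line integrals by a sparse linear system. When bounds $l_i<u_i$ on the densities are known, the natural problem is

$$\min_{x\in\mathcal B}\|Ax-b\|^2,\qquad \mathcal B=\{x\in\mathbb R^n: l_i\le x_i\le u_i\},\qquad A\in\mathbb R^{m\times n}. \tag{1}$$

Scolnik, Echebest and Guardarucci [17] solve (1) with their incomplete projections algorithm BIOP. Their Lemma 3(iii) gives convergence of the whole sequence when the solution is unique. Their experiments, some with rank deficient matrices, indicate that the bounds can do the work of regularization. Both points lead to the same question: *how many views make the true image the only solution of (1)?*

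We answer it in the following setting. Divide $[0,N]^2$ into unit pixels. An *image* is a function that is constant on each pixel and zero outside the square. For $\theta\in[0,\pi)$ put $\omega=(\cos\theta,\sin\theta)$, and let $Rx(\theta,t)$ be the integral of $x$ over the line $z\cdot\omega=t$. Fix a detector spacing $d>0$. The *view* $(\theta,s)$ consists of the numbers $Rx(\theta,s+jd)$, $j\in\mathbb Z$. The entries of $A$ are therefore the lengths of the intersections of rays with pixels.

**(V) Views.** There are $L$ views, with $L/N\to\alpha\in(0,\infty)$. All angles and offsets are independent, and each offset is uniform on $[0,d)$. The angles have densities whose mean $g_N$ is bounded by a constant $\bar g$ and converges weakly to a density $g$.

For example, each angle may be taken from an equispaced list and perturbed uniformly by an arbitrarily small fixed fraction of the angular step.

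**(I) Image.** The unknowns are indexed by a deterministic set $P_N$ of pixels. On a deterministic subset $G_N$, the true image $x^*$ has arbitrary values with $l_i<x_i^*<u_i$. Every other $x_i^*$ equals $l_i$ or $u_i$ with probability $1/2$, independently of everything else. The function equal to $1$ on $G_N$, to $1/2$ on $P_N\setminus G_N$ and to $0$ elsewhere, rescaled to $[0,1]^2$, converges weakly to a function $w$.

For compact sets $K\subset[0,1]^2$ define

$$F(K)=\int_0^\pi|K\cdot\omega|\,g(\theta)\,d\theta,\qquad \alpha_c(w)=d\,\sup_{|K|>0}\frac{\int_Kw}{F(K)}, \tag{2}$$

where $K\cdot\omega=\{z\cdot\omega:z\in K\}$. Thus $F(K)$ is the mean length of the projections of $K$.

**Theorem 1.** *Assume (V) and (I), and let $b=Ax^*$. As $N\to\infty$, the probability that $x^*$ is the only solution of (1) tends to $1$ if $\alpha>\alpha_c(w)$, and to $0$ if $\alpha<\alpha_c(w)$.*

When all pixels are gray, uniqueness means full column rank. Since $\alpha_c$ is homogeneous in $w$, a random binary image needs asymptotically half the number of views required for full column rank.

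The closest earlier result is due to Donoho and Tanner [5]; see also Mangasarian and Recht [14]. For matrices in general position and a gray fraction $\rho$, the threshold is $m/n=(1+\rho)/2$. Projection matrices have sparse, strongly dependent rows and are far from general position. Section 4 shows that this value is correct for some domains and incorrect for others.

For tomographic matrices, Jørgensen and Sidky [10] observed sharp transitions numerically in sparsity-regularized reconstruction, and the number of views giving full rank was computed numerically in [11]. Sufficient conditions for recovery are known for very sparse images seen from a few directions [16], and for wavelet-sparse functions seen from random angles [1]. The recent criterion of [19] gives the Gaussian threshold for a class of deterministic matrices, but it concerns $\ell_1$ minimization. For line sums in lattice directions the kernel is known algebraically [9]. Convex formulations of binary tomography are studied in [7, 12]. We know of no earlier proof of a sharp threshold, for recovery or for full rank, for the ray–pixel matrix with a number of views proportional to $N$.

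Section 2 reduces uniqueness to a question about ranks and collects the tools. Section 3 computes those ranks and proves Theorem 1. Section 4 evaluates the threshold.

**Notations.**

- $|\cdot|$ denotes cardinality, Lebesgue measure or Euclidean length, according to the argument.
- Weak convergence of uniformly bounded functions means weak\* convergence in $L^\infty$.
- $\operatorname{null}(W)$ is the nullity of the submatrix of $A$ whose columns are indexed by the pixel set $W$.
- $\Lambda=\{0,\dots,N\}^2$ is the set of grid vertices, and $t_+=\max(t,0)$.
- A *random view* has an angle with density at most $\bar g$ and an independent uniform offset. The constants $c,C>0$ depend only on $d$ and $\bar g$.

## 2. Some Basic Results

The first lemma replaces random signs by a random choice of columns. Part (i) rests on the classical recursion for the regions of a hyperplane arrangement [18]. Part (ii) is a vector form of an argument of McDiarmid [15].

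**Lemma 1.** *Let $A$ be any real matrix, with columns $a_i$, $i\in P$. Let $x^*$ be drawn as in (I), with gray set $G$, and let $b=Ax^*$. Let $S$ contain each element of $P\setminus G$ independently with probability $1/2$, and put $\pi_0=\mathbb P(\operatorname{null}(G\cup S)>0)$.*

*(i) The probability that (1) has a solution other than $x^*$ lies between $\pi_0$ and $2\pi_0$.*

*(ii) If $G=\emptyset$, the probability that some solution differs from $x^*$ at pixel $i$ equals $\mathbb P(a_i\in\operatorname{span}\{a_j:j\in S,\ j\ne i\})$.*

*Proof.* Put $\varepsilon_i=1$ if $x_i^*=l_i$ and $\varepsilon_i=-1$ if $x_i^*=u_i$. Another solution exists exactly when $Av=0$ for some $v\neq0$ with $\varepsilon_iv_i\ge0$ for all $i\notin G$.

(i) The assertion is clear if the gray columns are dependent. Otherwise we pass to the quotient by their span, and so may assume $G=\emptyset$.

By Gordan's alternative, uniqueness holds exactly when some linear functional is positive on every $\varepsilon_ia_i$. Let $\mathcal R(a_1,\dots,a_n)$ count the sign vectors with this property. It is zero if $a_1=0$. Otherwise

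$$\mathcal R(a_1,\dots,a_n)=\mathcal R(a_2,\dots,a_n)+\mathcal R(a_2,\dots,a_n\bmod a_1),$$

because the last term counts the regions that the hyperplane $a_1^\perp$ cuts in two. By induction, $2^{-n}\mathcal R$ is the probability that no index $i$ satisfies

$$a_i\in\operatorname{span}\{a_j:j\in S,\ j<i\}.$$

If the columns in $S$ are dependent, such an index exists. Conversely, whether $i$ is the first such index is decided by the coins preceding $i$. When it exists, that index therefore belongs to $S$ with probability $1/2$, and then the columns in $S$ are dependent.

(ii) The event in question is $-\varepsilon_ia_i\in\sum_{j\ne i}\mathbb R_+\varepsilon_ja_j$. For every convex set $\mathcal C$ and every vector $a$,

$$1_{\mathcal C+\mathbb R_+a}+1_{\mathcal C-\mathbb R_+a}=1_{\mathcal C}+1_{\mathcal C+\mathbb Ra}.$$

We may thus replace each random half-line in turn by $\{0\}$ or $\mathbb Ra_j$, with equal probabilities, without changing the probability of the event. $\square$

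We describe images through their mixed differences. For $p\in\Lambda$ let

$$\delta_p(x)=x_{NE}-x_{NW}-x_{SE}+x_{SW},$$

in terms of the four pixels around $p$. In the sense of distributions, $\partial_1\partial_2x$ consists of masses $\delta_p(x)$ at the vertices. In particular, the $\delta_p(x)$ determine $x$. Since $R(\partial_1\partial_2x)=\omega_1\omega_2\,\partial_t^2Rx$, two integrations give

$$\omega_1\omega_2\,Rx(\theta,t)=\sum_{p\in\Lambda}(t-p\cdot\omega)_+\,\delta_p(x). \tag{3}$$

For a random view, $\omega_1\omega_2\neq0$ almost surely.

**Definition 1.** *Let $V$ be a linear space of images and $k\ge1$ an integer. For $Z\subset\Lambda$ put $\operatorname{rk}Z=\dim\operatorname{span}\{\delta_p|_V:p\in Z\}$. Choose $Z$ attaining*

$$\varphi(k)=\min_{Z\subset\Lambda}\Big(\operatorname{rk}Z+\frac{|\Lambda\setminus Z|}{k}\Big). \tag{4}$$

*We call $Y=\Lambda\setminus Z$ the $k$-thick set of $V$, and we write*

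$$V'=\{x\in V:\delta_p(x)=0\text{ for all }p\in Z\},\qquad e_p=\delta_p|_{V'}.$$

Comparison with $Z=\emptyset$ gives

$$\dim V-\dim V'\le\varphi(k)\le|\Lambda|/k. \tag{5}$$

The next lemma uses the scaling idea of Barthe [3] and Forster [8]. Combining a scaling with a trace inequality to bound a rank goes back at least to [2].

**Lemma 2.** *There are numbers $c_{pp'}\ge0$, for distinct $p,p'\in Y$, with $\sum_{p'}c_{pp'}\le2k$ for every $p$, and with the following property. For nonempty $Q\subset Y$, let $X(Q)$ be the sum of $c_{pp'}$ over the ordered pairs of distinct points of $Q$. Then*

$$\dim\operatorname{span}\{e_p:p\in Q\}\ge\frac{|Q|^2}{|Q|+X(Q)}\ge|Q|-X(Q). \tag{6}$$

*Proof.* For $Q\subset Y$, the minimality in (4) gives

$$\dim\operatorname{span}\{e_p:p\in Q\}=\operatorname{rk}(Z\cup Q)-\operatorname{rk}Z\ge|Q|/k.$$

By the matroid partition theorem [6], a finite family of vectors satisfying these inequalities is a union of $k$ linearly independent families. Extend them to bases $B_1,\dots,B_k$ of the dual of $V'$, which we identify with a Euclidean space.

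For invertible $M$ put

$$\Psi(M)=\sum_{i=1}^k\sum_{e\in B_i}\log|Me|-k\log|\det M|.$$

Hadamard's inequality shows that $\Psi$ is bounded below. Choose $M$ with $\Psi(M)\le\inf\Psi+k/20$, and let $\hat e=Me/|Me|$. For a unit vector $v$, replacing $M$ by $(I-\frac12vv^T)M$ changes $\Psi$ by

$$k\log2+\tfrac12\sum_i\sum_{e\in B_i}\log\big(1-\tfrac34\langle\hat e,v\rangle^2\big)\le k\log2-\tfrac38\sum_{p\in Y}\langle\hat e_p,v\rangle^2.$$

This change is at least $-k/20$, so $\sum_{p\in Y}\langle\hat e_p,v\rangle^2\le2k$.

Take $c_{pp'}=\langle\hat e_p,\hat e_{p'}\rangle^2$. The Gram matrix of $(\hat e_p)_{p\in Q}$ has trace $|Q|$, and its square has trace $|Q|+X(Q)$. The Cauchy–Schwarz inequality for its nonzero eigenvalues gives (6). $\square$

**Lemma 3.** *For a random view, $q\in\mathbb Z^2\setminus\{0\}$ and $r>0$,*

$$\mathbb P(|q\cdot\omega|\le r)\le Cr/|q|,\qquad \mathbb P(\operatorname{dist}(q\cdot\omega,d\mathbb Z)\le r)\le C\sqrt r.$$

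*Proof.* The density of $|q\cdot\omega|$ on $[0,|q|)$ is at most $2\bar g\,(|q|^2-t^2)^{-1/2}$. This gives the first inequality.

For the second we may assume $r\le d/2$. The majorant is increasing and has integral $\pi\bar g$. Its integral over $[jd-r,jd+r]$ is at most $2r/d$ times its integral over the following interval of length $d$, provided the latter lies in $[0,|q|]$. These intervals contribute at most $Cr$ in total. At most two other intervals meet $[0,|q|)$, and each contributes at most $C\sqrt{r/|q|}$. $\square$

## 3. The Rank of the Projection Matrix

We add the views one at a time and follow the dimension of the kernel.

**Definition 2.** *The gain $\gamma(V)=\gamma(V;\theta,s)$ of a view on a space $V$ is the codimension in $V$ of the subspace of images annihilated by that view.*

By (3) and restriction to $V'$,

$$\gamma(V;\theta,s)\ge\dim\operatorname{span}\{a(t):t\in s+d\mathbb Z\},\qquad a(t)=\sum_{p\in Y}(t-p\cdot\omega)_+e_p. \tag{7}$$

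A view has of order $N$ rays but only two random parameters. The next lemma shows that, nevertheless, almost all rays passing close to a thick vertex contribute to the gain.

**Lemma 4.** *Let $k=\lceil N^{1/12}\rceil$ and $\sigma=N^{-5/6}$. Let $Y$ be the $k$-thick set of $V$, and let $T_\theta=\bigcup_{p\in Y}(p\cdot\omega,\,p\cdot\omega+\sigma]$. For a random view,*

$$d\;\mathbb E\gamma(V)\ge\mathbb E|T_\theta|-CN^{11/12}.$$

*Proof.* Fix $\theta$ such that the numbers $p\cdot\omega$ are distinct modulo $d$, which holds almost surely. Write $p\cdot\omega=\tau(p)+j(p)d$ with $\tau(p)\in[0,d)$ and $j(p)\in\mathbb Z$. We consider only the $J\le CN$ row indices $j$ for which $[jd,(j+1)d)$ meets $[-3N,3N]$.

Divide $[0,d)$ into $\lceil N^{2/3}\rceil$ windows of equal length $r$. For a window $I=[s_0,s_0+r)$ let $Q_I=\{p\in Y:\tau(p)\in I\}$. For $s\in I$,

$$a(s+jd)=f_j+sf_j'+\sum_{p\in Q_I,\ j(p)=j}(s-\tau(p))_+e_p, \tag{8}$$

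where the functionals $f_j,f_j'$ do not depend on $s\in I$.

Call $p\in Q_I$ *old* if $e_p$ belongs to the span of all the $f_j,f'_j$ and of the $e_{p'}$ with $p'\in Q_I$ and $\tau(p')<\tau(p)$. Otherwise call it *new*. The number of new vertices is at least $\dim\operatorname{span}\{e_p:p\in Q_I\}-2J$. By (6), at most $2J+X(Q_I)$ vertices are old.

Given $s\in I$, the *last vertex* of row $j$ is the $p\in Q_I$ with $j(p)=j$ and the largest $\tau(p)<s$, if there is one. The rows whose last vertex is new are linearly independent. Indeed, order them by the value of $\tau$ at that vertex. By (8), each such row is a nonzero multiple of its $e_p$ modulo the span used to test whether $p$ is old. That span contains all the preceding rows and does not contain $e_p$.

Now let $t=s+jd\in T_\theta$ with $s\in I$. Row $j$ has a new last vertex unless $s<s_0+\sigma$, or $t\in(p\cdot\omega,p\cdot\omega+\sigma]$ for an old $p\in Q_I$. These exceptional values of $t$ have measure at most $\sigma(3J+X(Q_I))$. Hence

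$$\int_0^d\gamma(V;\theta,s)\,ds\ge|T_\theta|-\sigma\sum_I\big(3J+X(Q_I)\big).$$

Two vertices in the same window satisfy $\operatorname{dist}((p-p')\cdot\omega,d\mathbb Z)\le r$. Lemmas 2 and 3 therefore give

$$\mathbb E\sum_IX(Q_I)\le C\sqrt r\,k|Y|\le CkN^{5/3}.$$

The expected loss is at most $C\sigma kN^{5/3}\le CN^{11/12}$. $\square$

For a measurable set $U\subset[0,1]^2$, let

$$F_0(U)=\int_0^\pi|\{t:R1_U(\theta,t)>0\}|\,g(\theta)\,d\theta .$$

**Lemma 5.** *Let $V_N$ be spaces of images, for infinitely many $N$, with $\lceil N^{1/12}\rceil$-thick sets $Y_N$. Let $\nu_N$ be the measure with mass $N^{-2}$ at each point of $Y_N/N$, and suppose that $\nu_N\to y(z)\,dz$ weakly. For random views whose angle densities converge weakly to $g$,*

$$\liminf N^{-1}\mathbb E\gamma(V_N)\ge F_0(\{y>0\})/d.$$

*Proof.* Put $\sigma'=\sigma/N$ and

$$\chi_N(\theta,t)=\frac1{\sigma'}\,\nu_N\{z:t-\sigma'\le z\cdot\omega<t\}.$$

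Then $\chi_N(\theta,t)>0$ exactly when $Nt\in T_\theta$. Also, $\chi_N\to Ry$ against continuous test functions. In $L^2([0,\pi)\times\mathbb R)$ we have

$$\|\chi_N\|^2=N^{-4}\sum_{z,z'\in Y_N/N}\int_0^\pi\frac{(\sigma'-|(z-z')\cdot\omega|)_+}{\sigma'^2}\,d\theta .$$

The diagonal terms total $O(1/(N\sigma))=o(1)$. For $z\ne z'$ we have $\sigma'\le\sigma|z-z'|$, and the integral is at most $(1-\sigma^2)^{-1/2}|z-z'|^{-1}$. Distinct pairs at distance at most $\eta$ contribute $O(\eta)$, uniformly in $N$. It follows that

$$\limsup\|\chi_N\|^2\le\iint\frac{y(z)y(z')}{|z-z'|}\,dz\,dz'=\|Ry\|^2,$$

where the equality is obtained by writing $z'-z$ in polar coordinates.

Therefore $\chi_N\to Ry$ strongly in $L^2$, and the measure of $\{Ry>0,\ \chi_N=0\}$ tends to zero. The angle densities are bounded and converge weakly, so $\liminf N^{-1}\mathbb E|T_\theta|\ge F_0(\{y>0\})$. Lemma 4 completes the proof. $\square$

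Lemma 5 will reduce the kernel to dimension $o(N^2)$. Exact recovery also requires a bound for smaller kernels.

**Lemma 6.** *Let $\dim V=D\ge1$ and $\xi=D/\log_2(4|\Lambda|/D)$. For a random view,*

$$\mathbb E\gamma(V)\ge\beta(D):=c\min\big(\sqrt\xi,\ \xi/\sqrt N\big).$$

*Proof.* In (4) we have $\varphi(1)=D$ and $\varphi(k)\le|\Lambda|/k$. If $k$ is even and $Y$ is the $k$-thick set, then $\varphi(k/2)\le\varphi(k)+|Y|/k$. Sum this inequality over $k=2,4,\dots,2^\ell$, where $\ell=\lceil\log_2(2|\Lambda|/D)\rceil$. Since $\varphi(2^\ell)\le D/2$, one of these values of $k$ satisfies

$$|Y|/k\ge D/(2\ell)\ge\xi/2.$$

Fix that $k$, and put $r=c_0|Y|^{-1/2}$ with a small constant $c_0\le d/2$. Let $Q$ consist of those $p\in Y$ such that

$$\operatorname{dist}(p\cdot\omega,\,s+d\mathbb Z)<r,\qquad |(p-p')\cdot\omega|>2r\quad\text{for all }p'\in Y\setminus\{p\}.$$

Given $\theta$, the first condition has probability $2r/d$. The second depends only on $\theta$. By Lemma 3 it fails with probability at most

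$$Cr\sum_{p'\in Y\setminus\{p\}}|p-p'|^{-1}\le Cr|Y|^{1/2}\le\tfrac12,$$

if $c_0$ is small enough. Thus $\mathbb E|Q|\ge r|Y|/d$. Lemma 3 also gives $\mathbb P(p,p'\in Q)\le Cr^{3/2}$ for $p\ne p'$, so $\mathbb EX(Q)\le Cr^{3/2}k|Y|$.

Next consider the second difference

$$a(t+r)-2a(t)+a(t-r)=\sum_{p\in Y}(r-|t-p\cdot\omega|)_+e_p.$$

For each $p\in Q$, some $t\in s+d\mathbb Z$ makes this a nonzero multiple of $e_p$. The three views with offsets $s-r$, $s$, $s+r$ modulo $d$ have the same distribution. By (7), (6) and the Cauchy–Schwarz inequality,

$$3\,\mathbb E\gamma(V)\ge\mathbb E\dim\operatorname{span}\{e_p:p\in Q\}\ge\frac{(\mathbb E|Q|)^2}{\mathbb E|Q|+\mathbb EX(Q)}\ge c\min\Big(|Y|^{1/2},\ |Y|^{-1/4}\frac{|Y|}k\Big).$$

The assertion follows from $\xi/2\le|Y|/k\le|Y|\le(N+1)^2$. $\square$

### 3.1. The rank formula and the recovery threshold

**Theorem 2.** *Assume (V). Let $W_N$ be deterministic pixel sets whose rescaled indicator functions converge weakly to $w$.*

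*(i) In probability,*

$$\frac{\operatorname{null}(W_N)}{N^2}\longrightarrow\Phi(w):=\sup_K\Big(\int_Kw-\frac\alpha dF(K)\Big),$$

*where $K$ ranges over the compact subsets of $[0,1]^2$, including the empty set.*

*(ii) If $\alpha>\alpha_c(w)$, then $\mathbb P(\operatorname{null}(W_N)=0)\to1$.*

To leading order, therefore, the only cause of rank deficiency is a region that contains more unknowns than there are rays meeting it.

*Proof.* For measurable $U\subset[0,1]^2$, let $U_N$ be the set of pixels having more than half of their area in $NU$. Their rescaled union converges to $U$ in measure. Put $n_N(U)=\operatorname{null}(W_N\cap U_N)$.

Changing one view changes $n_N(U)$ by at most $CN$. By the Efron–Stein inequality, its variance is $O(N^3)$. It is thus enough in (i) to prove convergence of the expectation.

*Step 1: the lower bound.* Let $K$ be compact, and let $K^\eta$ be its closed $\eta$-neighborhood. For large $N$ the pixels of $K_N$ lie in $NK^\eta$. The expected number of rays meeting this set is

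$$\frac{LN}d\int_0^\pi|K^\eta\cdot\omega|\,g_N(\theta)\,d\theta .$$

A nullity is at least the number of columns minus the number of nonzero rows. Letting $N\to\infty$ and then $\eta\to0$, we obtain $\liminf N^{-2}\,\mathbb E\operatorname{null}(W_N)\ge\Phi(w)$.

*Step 2: the limiting support of the kernel.* Let $\mathcal D$ be the countable family of finite unions of closed dyadic squares in $[0,1]^2$, including the empty set. Pass to a subsequence along which $N^{-2}\mathbb E\operatorname{null}(W_N)$ tends to its upper limit $\kappa_*$, and $N^{-2}\mathbb En_N(U)$ converges for every $U\in\mathcal D$. We have

$$|n_N(U)-n_N(U')|\le N^2|U\triangle U'|+o(N^2).$$

Hence, for every measurable $U$, $N^{-2}n_N(U)$ converges in probability to a number $\kappa(U)$.

The function $\kappa$ is nondecreasing and $1$-Lipschitz with respect to $|U\triangle U'|$. It inherits from nullity the inequality

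$$\kappa(U\cap U')+\kappa(U\cup U')\ge\kappa(U)+\kappa(U').$$

The sets with $\kappa(U)=\kappa_*$ are consequently closed under countable intersections. One of them, denoted by $U_*$, has least measure. This set is deterministic.

*Step 3: the gain of each view.* Order the views by an independent uniform permutation, and fix $\eta\in(0,1)$. Condition on the first $i\le(1-\eta)L$ indices and views. The next view has a uniform offset and an independent angle, whose density $g^{(i)}$ is the mean of the unused densities. We have $g^{(i)}\le\bar g/\eta$. The integral of a fixed bounded function against $g^{(i)}$ is a sample mean with variance $O(1/(\eta L))$. Thus $g^{(i)}\to g$ weakly in probability, along any sequence of such indices.

Let $V_i$ be the space of images supported on $W_N\cap(U_*)_N$ and annihilated by the first $i$ views. Let $\Gamma_i$ be the conditional expectation of $\dim V_i-\dim V_{i+1}$. We claim that

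$$\liminf_N\ \min_{i\le(1-\eta)L}N^{-1}\mathbb E\Gamma_i\ge F_0(U_*)/d. \tag{9}$$

Suppose not. By Markov's inequality there are $\epsilon>0$ and indices $i=i_N$, along a subsequence, for which the event

$$\Gamma_i/N\le F_0(U_*)/d-\epsilon \tag{10}$$

has probability bounded away from zero. By a diagonal argument we can select one outcome in each of these events so that $g^{(i)}\to g$ weakly and

$$N^{-2}n_N(U_*\setminus B)\to\kappa(U_*\setminus B)\qquad\text{for every }B\in\mathcal D.$$

For these outcomes, form the sets $Y_N$ and the measures $\nu_N$ of Lemma 5 from the spaces $V_i$. Along a further subsequence, $\nu_N\to y\,dz$ with $0\le y\le1$.

Fix $B\in\mathcal D$. On an image $x\in V_L\subset V_i$, impose the following linear conditions:

- $x\in V_i'$, which has codimension $o(N^2)$ by (5);
- $\delta_p(x)=0$ at the $N^2\nu_N(B)$ vertices of $Y_N\cap NB$;
- $x=0$ on the $O_B(N)$ pixels meeting the boundaries of the squares that form $NB$.

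The first two conditions give $\delta_p(x)=0$ at every vertex in $NB$. Using the third and proceeding from the lower left corner of each square, we find that $x$ vanishes on every pixel meeting $NB$. Therefore

$$n_N(U_*)-n_N(U_*\setminus B)\le N^2\nu_N(B)+o(N^2),$$

and in the limit

$$\kappa_*-\kappa(U_*\setminus B)\le\int_By.$$

By approximation, the last inequality holds for every measurable $B$. Take $B=\{y=0\}$. The minimality of $U_*$ shows that $y>0$ almost everywhere on $U_*$. Lemma 5, with $\bar g/\eta$ in place of $\bar g$, now contradicts (10). This proves (9).

*Step 4: the upper bound.* Summing (9) over $i$ and letting $\eta\to0$ gives

$$\kappa_*\le\int_{U_*}w-\frac\alpha dF_0(U_*).$$

Let $K$ be a compact set of density points of $U_*$, and let $E_\theta=\{t:R1_{U_*}(\theta,t)>0\}$. For each $\theta$, almost every point of $U_*$ projects into $E_\theta$. Hence every point of $K$ projects to a density point of $E_\theta$. Thus $|K\cdot\omega|\le|E_\theta|$, and $F(K)\le F_0(U_*)$. Since $|U_*\setminus K|$ can be made arbitrarily small, $\kappa_*\le\Phi(w)$. This proves (i).

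*Step 5: full rank.* Choose $\alpha'\in(\alpha_c(w),\alpha)$. Select a deterministic group of $\lfloor\alpha'N\rfloor$ indices whose mean angle density converges weakly to $g$. Such groups exist by the sampling argument of Step 3. By (i) with $\alpha'$, the kernel of these views has dimension $D_0=o(N^2)$ in probability.

Add half of the remaining views, in random order, and let $D_j$ be the dimension after $j$ additions. Their conditional angle densities are bounded by a constant depending only on $\bar g,\alpha,\alpha'$. Lemma 6 therefore applies at each addition, with constants that may also depend on $\alpha$ and $\alpha'$.

Put $H(D)=\sum_{i=1}^D1/\beta(i)$. Since $\beta$ is nondecreasing, a gain $\gamma$ lowers $H(D)$ by at least $\gamma/\beta(D)$. Consequently

$$\mathbb EH(D_{j+1})\le\mathbb EH(D_j)-\mathbb P(D_j>0),\qquad\text{and so}\qquad\mathbb P(D_j>0)\le\frac{\mathbb EH(D_0)}j.$$

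We have $1/\beta(i)\le CN^{1/2}\big(i^{-3/4}+i^{-1}\log N\big)$, and therefore

$$H(D)\le CN^{1/2}\big(D^{1/4}+\log^2N\big).$$

Since $D_0\le N^2$, it follows that $\mathbb EH(D_0)=o(N)$. The number of added views is of order $N$, which proves (ii). $\square$

*Proof of Theorem 1.* Let $W_N=G_N\cup S_N$, with $S_N$ as in Lemma 1 and independent of the views. The integral of a bounded test function against the rescaled indicator of $W_N$ has variance $O(N^{-2})$. By (I) and the Borel–Cantelli lemma, these indicators converge weakly to $w$ almost surely.

Apply Theorem 2 conditionally on the sets $W_N$. If $\alpha>\alpha_c(w)$, then $\mathbb P(\operatorname{null}(W_N)>0)\to0$. If $\alpha<\alpha_c(w)$, then $\Phi(w)>0$ and this probability tends to $1$. Lemma 1(i), averaged over the views, gives both assertions. $\square$

## 4. Image Reconstruction Problems

### 4.1. Convex domains

Let $\Omega\subset[0,1]^2$ be a centrally symmetric convex body, and let $P_N$ consist of the pixels with centers in $N\Omega$. Suppose that the rescaled indicators of $G_N$ converge weakly to $\rho1_\Omega$, where $0\le\rho\le1$. Then $w=\frac{1+\rho}2\,1_\Omega$.

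The Cheeger constant $h(\Omega)$ is the least ratio of perimeter to area among subsets of $\Omega$. It is attained by a convex set $C_\Omega$, the Cheeger set of $\Omega$. A disc is its own Cheeger set. For the unit square, $h=2+\sqrt\pi$, and $C_\Omega$ is obtained by rounding the corners with radius $1/h$ [13].

**Corollary 1.** *In this setting, assume (V) with $g=1/\pi$. The critical value of $L/N$, and the corresponding ratio of nonzero rows to unknowns, are*

$$\alpha_c=\frac{1+\rho}2\,\frac{\pi d}{h(\Omega)},\qquad\Big(\frac mn\Big)_c=\frac{1+\rho}2\,\frac{\operatorname{Per}(\Omega)}{|\Omega|\,h(\Omega)}.$$

*The Donoho–Tanner value $(1+\rho)/2$ is therefore correct exactly when $\Omega$ itself minimizes the ratio of perimeter to area.*

*Proof.* In (2) we may assume $K\subset\Omega$. Move the center of $\Omega$ to the origin, and put

$$K^\sharp=\{z:|z\cdot\omega|\le\tfrac12|K\cdot\omega|\text{ for all }\theta\}.$$

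This is a compact convex subset of $\Omega$, and none of its projections is longer than the corresponding projection of $K$.

The Brascamp–Lieb–Luttinger inequality [4] says that an integral $\int\prod_if_i(z\cdot\omega^{(i)})\,dz$, with finitely many nonnegative $f_i$, does not decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement. Apply it to the indicators of projections of $K$. Countably many of the strips suffice to define $K^\sharp$, so passing to the limit gives $|K^\sharp|\ge|K|$.

The supremum in (2) may thus be restricted to convex sets. For these, Cauchy's formula gives $F(K)=\operatorname{Per}(K)/\pi$, which proves the first formula. The second follows because $n\sim|\Omega|N^2$ and, in probability, $m\sim\alpha N^2\operatorname{Per}(\Omega)/(\pi d)$. $\square$

| Domain | Critical number of views | Critical rays per pixel |
|---|---|---|
| Disc of diameter $N$ | $\frac\pi8(1+\rho)dN\approx0.393(1+\rho)dN$ | $\frac12(1+\rho)$ |
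| Square of side $N$ | $\frac{\pi}{2(2+\sqrt\pi)}(1+\rho)dN\approx0.416(1+\rho)dN$ | $\frac2{2+\sqrt\pi}(1+\rho)\approx0.530(1+\rho)$ |

Table 1: Recovery thresholds for $g=1/\pi$. The case $\rho=1$ gives the thresholds for full column rank.

### 4.2. Below the threshold

Call a pixel *ambiguous* if some solution of (1) differs from $x^*$ there. Above the threshold there are no such pixels, with probability tending to one. Immediately below it, their expected number is already a large fraction of the image.

**Corollary 2.** *Under the hypotheses of Corollary 1, let $G_N=\emptyset$ and $\alpha<\alpha_c$. The expected number of ambiguous pixels is at least $(|C_\Omega|-o(1))N^2$. Asymptotically, this is the whole disc, or more than $93.9\%$ of the square.*

*Proof.* Let $S_t$ contain each pixel of $P_N$ independently with probability $t$, and put $\psi_N(t)=\mathbb E\operatorname{null}(S_t)$. Differentiation gives

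$$\psi_N'(t)=\sum_i\mathbb P(a_i\in\operatorname{span}\{a_j:j\in S_t,\ j\ne i\}),$$

which is nondecreasing in $t$. By Lemma 1(ii), the required expectation is $\psi'_N(1/2)$.

Put $t_0=\alpha h(\Omega)/(\pi d)<1/2$. Applying Theorem 2 conditionally, as before, we get $\psi_N(t_0)=o(N^2)$. The choice $K=C_\Omega$ gives

$$\psi_N(1/2)\ge\big((1/2-t_0)|C_\Omega|-o(1)\big)N^2.$$

The convexity of $\psi_N$ completes the proof. $\square$

### 4.3. Limited angles and iterative methods

Every compact $K\subset[0,1]^2$ satisfies $|K\cdot\omega|\ge|K|/\sqrt2$. For binary images it follows that $\alpha_c\le d/\sqrt2$, whatever the density $g$. Under (V), any $\alpha>d/\sqrt2$ therefore gives recovery of a random binary image with probability tending to one, even from an arbitrarily narrow fixed angular range.

Whenever $x^*$ is the only solution, every sequence in $\mathcal B$ whose limit points solve (1) converges to $x^*$. This is the uniqueness hypothesis of [17, Lemma 3(iii)]. The positive row weights used there do not affect the threshold, because the data are consistent.

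## 5. Conclusions

For the ray–pixel model with randomized parallel views, we have obtained the asymptotic rank of the projection matrix and the sharp threshold for reconstruction by box constraints alone. A pixel lying at a randomly chosen bound counts as half an unknown. Recovery occurs when, uniformly over regions, the rays meeting a region outnumber its unknowns counted in this way. On a disc with uniform angles and evenly spread gray pixels, this is the Donoho–Tanner law. On a square, about six percent more rays are required.

The results concern exact data and give no bound on the conditioning, which matters especially for narrow angular ranges. The proofs use both the randomness of the views and the symmetry between the two bounds. They do not determine the threshold for fully deterministic geometries, or for images in which one bound is more frequent than the other.
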